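\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\PATL}{\ensuremath{\mathsf{PATL}}}
\newcommand{\coop}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\X}{\mathbf{X}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\pub}{\mathrm{val}^{\mathrm{pub}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Str}{\mathit{Str}}
\newcommand{\St}{\mathit{St}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\eps}{\varepsilon}

\title{Secret Strategies of Forgetful Agents:\\ The Reachability Value Cannot Be Approximated}
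\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the probabilistic strategy logic \PATL{} for coalitions that have imperfect information and play probabilistic memoryless strategies against an opponent with perfect information and recall. Model checking is known to be decidable when the opponent knows the coalition's strategy. We consider the case in which the strategy is secret: it is drawn once, before the play, from a lottery, and the opponent knows only the lottery. We prove that the optimal probability of reaching a goal then cannot be approximated. No algorithm separates values of at least $0.99$ from values of at most $0.01$, even for one agent and one opponent in a deterministic turn-based structure. It follows that the best safety probability that a learning controller can guarantee in a finite, fully observable Markov decision process cannot be approximated, when the transition probabilities are given by fixed unknown parameters that may be shared between states. On the positive side, it is decidable whether the reachability value is $0$ and whether it is $1$, and the value is computable to any precision when a positive lower bound is imposed on the non-zero probabilities in the coalition's strategies.
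\end{abstract}

\section{Introduction}

Many agents run on a fixed table that maps the current observation to a possibly random action. A patrol robot, for instance, may turn left with some probability whenever it sees a junction. Such forgetful agents are attractive for verification. With imperfect information and perfect recall, model checking probabilistic strategic abilities is undecidable \citep{Huang12}. For memoryless agents, \citet{BJMM23} showed that Probabilistic Alternating-time Temporal Logic (\PATL) is $\Delta_2^{\mathrm P}$-complete with deterministic strategies, and asked what happens when the coalition randomises. They later proved that the problem remains decidable \citep{BJMM24}.

In these results the opponent knows the table. But a designer who can randomise inside the table can also choose the table at random and keep it secret. An intruder must then learn the habits of the robot by watching it. For an agent with perfect recall, the second kind of randomness adds nothing \citep{Kuhn53}. For forgetful agents it does, and their general randomised strategies are lotteries over probabilistic tables \citep{Isbell57}.

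The resulting question can also be asked without lotteries. Let $\sigma$ range over the probabilistic memoryless strategies of the coalition and $\tau$ over all strategies of the opponent. The \emph{public} and the \emph{secret} value of reaching a goal are
\[
\pub=\sup_\sigma\inf_\tau \Prob^{\sigma,\tau}(\F\,\goal)
\qquad\text{and}\qquad
\val=\inf_\tau\sup_\sigma \Prob^{\sigma,\tau}(\F\,\goal).
\]
The second is the optimum over lotteries (Proposition~\ref{prop:minimax}). Moreover, $1-\val$ is the level of safety that a perfectly informed agent can guarantee when it knows only that its adversary is forgetful.

One may expect $\val$ to be at least approximable. The opponent sees the whole state, and the only thing hidden from it is a finite list of numbers that never change. If these numbers range over a given finite set, approximation is indeed possible \citep{CDRS25}.

In this paper, we show that in general no approximation is possible. For every rational $\xi\in(0,\frac12)$, no algorithm separates $\val\ge1-\xi$ from $\val\le\xi$ (Theorem~\ref{thm:main}). This holds for one forgetful agent and one opponent in a deterministic turn-based structure. We also show that the result is tight in two respects. Whether $\val=0$ and whether $\val=1$ are decidable (Theorem~\ref{thm:extreme}), and the value is computable when the coalition's non-zero probabilities have a given positive lower bound (Theorem~\ref{thm:rho}).

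The proof is a reduction from Hilbert's tenth problem. The obstacle is that a finite game can test only a few real numbers, and only approximately, so it has no direct way to check that a very large number is an integer. We overcome this by using secrecy as a constraint. To keep certain bits hidden, the agent must give certain tuples of numbers almost the same distribution. We show that approximate symmetries of this kind enforce both multiplication and integrality, with a tolerance that does not depend on the size of the numbers.

\head{Related Work.}
\PATL{} is due to \citet{ChenLu07}. Besides the work above, \citet{BKMM26} study its robust verification for strategies with a given memory bound. \citet{BHMST26} observe that a team can profit from memory by learning a memoryless opponent, and \citet{GV25} study absorbing games against a stationary opponent.

The closest work is on multi-environment Markov decision processes (MDPs), in which a controller faces one of finitely many MDPs \citep{RS14}. Their value can be approximated for parity objectives \citep{CDRS25}, and \citet{BR26} relate their worst-case and Bayesian semantics. Our result shows that approximability fails for a finite-dimensional family of environments. Such families are studied as parametric MDPs \citep{ABCKS18} and as robust MDPs with non-rectangular uncertainty, for which NP-hardness is known \citep{WKR13}. Inapproximability is classical for partially observable MDPs \citep{MHC03}, but there it relies on a hidden state that changes with the controller's actions.

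Our proof draws on several known ideas. Hiding a comparison behind an almost shift-invariant distribution is familiar from the problem of picking the larger of two numbers \citep{Cover87}. Checking a value by combining it with uniformly random ones comes from self-testing \citep{BLR93}. The use of a few affine maps to exclude almost invariant distributions is inspired by the expanders of \citet{Margulis73}. Carry-free arithmetic in a large base is standard in Diophantine encodings \citep{JM84}.

\section{Preliminaries}

\head{Distributions.}
We write $\mathrm{Dist}(X)$ for the probability distributions on a finite set $X$. Two random vectors are \emph{$\eps$-close} if their laws differ by at most $\eps$ on every Borel set. Applying the same Borel function to both preserves this property.

\head{Concurrent Game Structures.}
We use the model of \citet{BJMM23}. A \emph{CGS} over finite sets of agents, actions and propositions is a tuple $\mathcal G=(\St,\mathrm L,\delta,\ell,\{\sim_a\}_a)$. Here $\St$ is a finite set of states, $\mathrm L(s,a)\neq\emptyset$ is the set of actions of agent $a$ at $s$, and $\delta$ assigns a rational distribution in $\mathrm{Dist}(\St)$ to each state and legal joint action. The function $\ell$ labels states with sets of propositions. The classes of the equivalence $\sim_a$ are the \emph{observations} of $a$, and $s\sim_a s'$ implies $\mathrm L(s,a)=\mathrm L(s',a)$. A CGS is \emph{deterministic} if $\delta$ assigns only point distributions. It is \emph{turn-based} if at each state at most one agent has more than one action.

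\head{Strategies.}
A \emph{memoryless strategy} of an agent assigns a distribution over legal actions to each of its observations. The tuples of such strategies for a coalition $C$ form a product of simplices $\Str_C$. For rational $\rho\in(0,1]$, let $\Str_C^\rho$ be the compact subset in which every non-zero probability is at least $\rho$. Thus $\Str^1_C$ consists of the deterministic strategies.

We merge the agents outside $C$ into one \emph{opponent}. A strategy $\tau$ of the opponent assigns a distribution over legal actions to each history of states and of its own earlier actions. These strategies form a compact space in the product topology.

\head{Lotteries.}
A \emph{lottery} for $C$ is a Borel probability measure $\mu$ on $\Str_C$. It is \emph{finite} if it has finite support. One strategy is drawn from $\mu$ and is used throughout the play. The opponent is not told which.

\section{Probabilistic ATL with Secret Strategies}

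The formulas of \PATL{} are given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\lor\varphi\mid\coop{C}^{\bowtie d}\X\varphi\mid\coop{C}^{\bowtie d}(\varphi\,\U\,\varphi),
\]
where $d\in[0,1]$ is rational and ${\bowtie}\in\{\le,<,>,\ge\}$. As usual, $\F\varphi$ abbreviates $\top\,\U\,\varphi$.

\head{Probability Space on Outcomes.}
A state $s$ and strategies $\sigma,\tau$ induce the standard measure $\Prob_s^{\sigma,\tau}$ on infinite plays. For a lottery we put $\Prob_s^{\mu,\tau}=\int\Prob_s^{\sigma,\tau}\,d\mu(\sigma)$. We omit $s$ when it is clear.

\head{Semantics.}
Boolean and temporal operators have their usual meaning, and
\[
\mathcal G,s\models\coop{C}^{\bowtie d}\psi
\quad\text{iff}\quad
\text{there is a lottery $\mu$ with }\Prob_s^{\mu,\tau}(\psi)\bowtie d\text{ for all }\tau .
\]
Only deterministic $\tau$ matter here, since every $\tau$ is a mixture of these. Hence restricting $\mu$ to point measures gives the semantics of \citet{BJMM23}.

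An \emph{until objective} is a formula $\psi=\varphi_1\U\varphi_2$ with $\varphi_1,\varphi_2$ propositional. A lottery \emph{guarantees} $d$ if $\Prob^{\mu,\tau}(\psi)\ge d$ for all $\tau$. The \emph{value} $\val$ is the supremum of the numbers guaranteed by lotteries. We define $\val^\rho$ in the same way using lotteries on $\Str^\rho_C$, and $\pub$ using point measures. The next proposition is a standard compactness argument.

\begin{proposition}\label{prop:minimax}
For an until objective $\psi$, let $\psi_n$ be the event that $\psi$ is fulfilled within $n$ steps, and put $\val_n=\min_\tau\max_\sigma\Prob^{\sigma,\tau}(\psi_n)$. Then $\val_n$ is an algebraic number computable from the input, and
\[
\val=\sup_n\val_n=\min_\tau\sup_\sigma\Prob^{\sigma,\tau}(\psi).
\]
The value is unchanged if only finite lotteries are allowed. The same holds for $\val^\rho$ and $\val_n^\rho$, with $\sigma$ ranging over $\Str_C^\rho$.
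\end{proposition}

\begin{proof}
The probability of $\psi_n$ is a polynomial in $\sigma$ and finitely many coordinates of $\tau$. So $\val_n$ is computable by quantifier elimination over the reals.

For horizon $n$, the opponent has finitely many deterministic strategies. By Kuhn's theorem, its strategies are equivalent to mixtures of these. Applying the minimax theorem to finer and finer finite subsets of $\Str_C$ shows that finite lotteries guarantee every number below $\val_n$. Hence they guarantee every number below $u=\sup_n\val_n$.

The sets $\{\tau:\Prob^{\sigma,\tau}(\psi_n)\le u\text{ for all }\sigma\}$ are non-empty, closed and decreasing in $n$. A strategy $\tau^*$ in their intersection satisfies $\Prob^{\sigma,\tau^*}(\psi)\le u$ for all $\sigma$. Since $\val\le\sup_\sigma\Prob^{\sigma,\tau}(\psi)$ for every $\tau$, the equalities follow. The proof for $\Str_C^\rho$ is identical.
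\end{proof}

\section{Strategic Reasoning with Secret Coins}\label{sec:coins}

We describe three devices for a forgetful agent $a$ and illustrate them with an example. Each is a finite deterministic part of a CGS.

\head{Coins.}
A \emph{coin} is an observation of $a$ with two actions, heads and tails. To \emph{toss} it is to visit a state with this observation. Since $a$ cannot tell these states apart, a memoryless strategy gives all tosses of the coin the same probability $p$ of heads, and the tosses are independent. If $0<p<1$, the \emph{value} of the coin is
\[
v=\log_2\frac{p}{1-p}\in\mathbb R .
\]

\head{Races.}
Let $\lambda(\mathbf v)=\sum_i\alpha_iv_i$ be a non-zero integer linear form in the values of some coins. One trial of the \emph{race on $\lambda$} tosses the $i$th coin $|\alpha_i|$ times. The opponent wins if all tosses with $\alpha_i>0$ are heads and all tosses with $\alpha_i<0$ are tails. The agent wins on the exactly opposite pattern. Otherwise the trial is repeated. The probabilities of the two patterns have ratio $2^{\lambda(\mathbf v)}$, so the agent wins with probability
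\begin{equation}\label{eq:race}
1/(1+2^{\lambda(\mathbf v)}).
\end{equation}
In a \emph{fair race}, one coin is tossed twice per trial, and the winning patterns are heads--tails and tails--heads. This is von Neumann's trick, and each side wins with probability $\frac12$.

\head{Samples.}
An \emph{$M$-sample} of a coin tosses it until $M$ heads have appeared, and then until $M$ further tails have appeared. If $p\in\{0,1\}$, this never ends. Otherwise the opponent, who has perfect recall, learns the lengths $T_1,T_2$ of the two phases. Both $pT_1/M$ and $(1-p)T_2/M$ have mean $1$ and variance at most $1/M$. By Chebyshev's inequality, the \emph{estimate} $\hat v=\log_2(T_2/T_1)$ reaches any prescribed additive accuracy and confidence for a computable $M$ that is \emph{independent of $p$}.

\head{Example.}
An agency $a$ presents two candidates to an employer. Each candidate is a coin, and a contest between them is a race on $v_1-v_2$, each pattern counting for one candidate. The employer has two options. It may order three contests, and the agency wins if the same candidate wins all three. Or it may interview one candidate by taking an $M$-sample and then bet on one contest. The agency wins if the bet is wrong. An unfinished play is lost for the agency.

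Suppose the strategy is public and the stronger candidate wins a contest with probability $x\ge\frac12$. The agency obtains $\min\{x^3+(1-x)^3,\,1-x\}\le\frac13$. A lottery over deterministic strategies obtains $0$, because the interview never ends.

Now let the agency draw $k$ uniformly from $\{1,\dots,n\}$ and assign the values $2k$ and $2k+2$ in random order. It wins the first option with probability $0.52$. In the second, the interviewed candidate is equally likely to be the stronger or the weaker one, unless its value is $2$ or $2n+2$. So this lottery guarantees $\frac12-\frac1{2n}$. Thus $\coop{a}^{\ge0.4}\F\,\mathit{win}$ holds, and both kinds of randomness are needed for it.

\section{Model Checking and Approximation}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
From an integer polynomial $Q$ and a rational $\xi\in(0,\frac12)$, one can compute a deterministic turn-based CGS with an initial state, an agent $a$ and one opponent, such that for the objective $\F\,\goal$:
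\begin{enumerate}
\item if $Q$ has a zero in the natural numbers, then a finite lottery of $a$ guarantees $1-\xi$;
\item otherwise, the opponent has a strategy $\tau$ with $\Prob^{\sigma,\tau}(\F\,\goal)\le\xi$ for every memoryless strategy $\sigma$ of $a$.
\end{enumerate}
\end{theorem}

Whether an integer polynomial has a zero in the natural numbers is undecidable, and complete for the recursively enumerable sets \citep{Mat93}. Together with Proposition~\ref{prop:minimax}, this gives the following.

\begin{corollary}
No algorithm separates $\val\ge1-\xi$ from $\val\le\xi$. For each rational $d\in(0,1)$, model checking the fixed formula $\coop{a}^{\ge d}\F\,\goal$ with secret strategies is undecidable, and the question whether $\val>d$ is complete for the recursively enumerable sets.
\end{corollary}

All choices of $a$ in our construction are coin tosses. Viewing the opponent as a controller therefore yields a statement about MDPs.

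\begin{corollary}
Consider finite, fully observable MDPs in which each transition probability is $0$, $1$, $p_i$ or $1-p_i$, for a fixed unknown $\mathbf p\in[0,1]^n$. A parameter may occur at several states. For history-dependent randomised controllers $\tau$, no algorithm approximates
$\sup_\tau\inf_{\mathbf p}\Prob^{\mathbf p,\tau}(\text{a given state is never visited})$
within a fixed additive error below $\frac12$.
\end{corollary}

The proof of Theorem~\ref{thm:main} passes through a problem that does not mention games.

\begin{definition}
A \emph{distributional system} consists of
\begin{itemize}
\item finitely many real variables, including a distinguished variable $v_0$;
\item a formula $\Phi$ built with $\land$ and $\lor$ from inequalities $\lambda(\mathbf v)\le0$, where each $\lambda$ is a non-zero integer linear form;
\item finitely many \emph{symmetries} $I\sim J$, where $I,J$ are tuples of variables of equal length.
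\end{itemize}
A \emph{solution} is a bounded random vector that almost surely satisfies $v_0\ge1$ and $\Phi$, and in which $I$ and $J$ have the same law for every symmetry.

An \emph{$\eps$-solution} is a random vector in which $I$ and $J$ are $\eps$-close for every symmetry, and for which the following \emph{good event} has probability at least $1-\eps$: we have $v_0\ge1$, and $\Phi$ holds when each $\lambda\le0$ is relaxed to $\lambda\le\eps$.
\end{definition}

\begin{proposition}\label{prop:system}
From an integer polynomial $Q$, one can compute a distributional system and a rational $\eps>0$ with the following properties. If $Q$ has a zero in the natural numbers, the system has a solution. Otherwise it has no $\eps$-solution.
\end{proposition}

We prove this in Sections~\ref{sec:prod}--\ref{sec:dioph}, and turn systems into games in Section~\ref{sec:game}. Throughout, the constants in $O(\cdot)$ are computable from the system, and $\eps$ is small enough in terms of these constants. They never depend on the solution considered.

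We use equations as pairs of inequalities, and write $\pm$ for a disjunction. Our system has a variable $N$ with the constraint $N\ge v_0$, so $N\ge\frac12$ on the good event. Think of $N$ as a large unit: a variable $x$ represents the number $\bar x=x/N$. In the exact solutions that we construct, $N$ is a constant.

\subsection{Enforcing Multiplication}\label{sec:prod}

Both of our gadgets rest on one observation. If an error can be doubled without changing its joint law with a second error, then the two errors are rarely of comparable size.

\begin{lemma}\label{lem:sep}
Let $c\ge1$ be a constant. Let $U,U',V\ge0$ be random variables such that $(U,V)$ and $(U',V)$ are $\eps$-close, and $U'\ge2U-\eps$ with probability at least $1-\eps$. Then
\[
\Prob\bigl(V\ge2c\eps\text{ and }V/c\le U\le cV\bigr)=O(\eps).
\]
\end{lemma}

\begin{proof}
For $\kappa\ge1/c$, let $A_\kappa$ be the event that $V\ge2c\eps$ and $U\ge\kappa V$. On $A_\kappa$ we have $U\ge2\eps$, and so $2U-\eps\ge\frac32U$. Hence
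\[
\Prob(A_\kappa)\le\Prob\bigl(V\ge2c\eps,\ U'\ge\tfrac32\kappa V\bigr)+\eps\le\Prob(A_{3\kappa/2})+2\eps .
\]
Let $k$ be least such that $\kappa=(3/2)^k/c$ exceeds $c$. The events $A_\kappa$ decrease in $\kappa$, so $A_{1/c}\setminus A_\kappa$ has probability at most $2k\eps$. It contains the event in the statement.
\end{proof}

We now arrange that a large error is always accompanied by a second, comparable one. For variables $w,x,z$, put $W=(N,w)$ and $P_0=(x,z)$. The gadget $\mathsf{Prod}(w,x,z)$ has fresh pairs of variables $P_i,P_i'$ for $i=1,2,3$, and the constraints
\begin{align*}
&-N\le w\le N,\qquad -N\le x\le N,\\
&P_3=P_0+P_1+P_2-bW&&\text{for some }b\in\{-1,0,1,2\},\\
&P_i'=2P_i-b_iW&&\text{for some }b_i\in\{0,1\}\quad(i=1,2,3).
\end{align*}
Its symmetries are $(W,P_j,P_i)\sim(W,P_j,P'_i)$ for $i\in\{1,2,3\}$ and $j\in\{0,1,2,3\}\setminus\{i\}$.

\begin{lemma}\label{lem:prod}
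(i) If $N>0$ is constant and $w,x,z$ are random variables with $|w|,|x|\le N$ and $z=wx/N$, then the fresh variables can be chosen bounded and satisfying the gadget exactly.

(ii) In an $\eps$-solution, $z=wx/N+O(\eps)$ with probability $1-O(\eps)$.
\end{lemma}

\begin{proof}
(i) We have $P_0=\bar xW$. Take $u_1,u_2$ uniform on $[0,1)$, independent of each other and of $(w,x)$, and let $u_3=(\bar x+u_1+u_2)\bmod1$. Put $P_i=u_iW$ and $P'_i=(2u_i\bmod1)W$. Given $(w,x)$, the $u_i$ are uniform and pairwise independent. Doubling modulo $1$ preserves the uniform law, so the symmetries hold.

(ii) Define the error of a pair by $\Delta(X,Y)=|Y-wX/N|$, or $0$ if $N\le0$. It is a function of the pair and of $W$. On the good event, it is the absolute value of a linear map that vanishes at $W$, and $|w/N|\le2$. So on that event $\Delta(P'_i)\ge2\Delta(P_i)-3\eps$, and each of $\Delta(P_0),\dots,\Delta(P_3)$ is at most $3\eps$ plus the sum of the other three.

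Suppose that the largest of these four errors is $L\ge96\eps$. Then the second largest is at least $L/4\ge24\eps$. One of the two has a non-zero index $i$; let $j$ be the index of the other. For each of the finitely many pairs $(i,j)$, this situation has probability $O(\eps)$, by Lemma~\ref{lem:sep} with $U=\Delta(P_i)$, $U'=\Delta(P_i')$, $V=\Delta(P_j)$, $c=4$ and $3\eps$ in place of $\eps$. Thus $\Delta(P_0)<96\eps$ with probability $1-O(\eps)$.
\end{proof}

\subsection{Enforcing Digits}

Let $B=2^{17}$, and consider the Cantor set
\[
K=\Bigl\{\sum_{k\ge1}s_kB^{-k}:s_k\in\{-1,1\}\Bigr\}.
\]
A random point of $K$ is \emph{uniform} if its digits $s_k$ are independent fair signs. The next gadget accepts a uniform point of $K$ and rejects points far from $K$. Although it has constant size, it checks all digits down to the precision $O(\eps/N)$.

We use the following fact for integers $m_k$ with $|m_k|\le(B-1)/2$:
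\begin{equation}\label{eq:digits}
\text{if }\Bigl|\sum_{k\ge1}m_kB^{-k}\Bigr|\le t,\text{ then }m_k=0\text{ whenever }B^{-k}>2t .
\end{equation}
Indeed, if $m_k$ is the first non-zero digit, then the sum has absolute value at least $B^{-k}/2$.

Let $H=\{-1,1\}^8$.

\begin{lemma}\label{lem:cube}
There is a constant $c_0\ge1$ such that for all $e\in\mathbb R^8$ and $t>0$ the following holds. If $\dist(\ip ge,K)\le t$ for at least $7/8$ of the vectors $g\in H$, then $\dist(\ip ge,K)\le c_0t$ for all $g\in H$.
\end{lemma}

\begin{proof}
Recall that a polynomial of degree at most $i$ that is not identically zero on $H$ is non-zero on at least a fraction $2^{-i}$ of $H$. To see this, make it multilinear and take a monomial of maximal degree. For every setting of the variables outside this monomial, the remaining polynomial is non-zero somewhere.

Let $A\subseteq H$ be the set in the hypothesis. By the case $i=1$, it contains a basis $g_1,\dots,g_8$ of $\mathbb R^8$. By Cramer's rule and Hadamard's bound, every $g\in H$ satisfies a relation
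\[
n_0g=n_1g_1+\dots+n_8g_8
\]
with integers $|n_i|\le2^{12}$ and $n_0\ne0$. For $g\in A$, let $(s^g_k)_k$ be the digits of a point of $K$ nearest to $\ip ge$. Define $f_k\in\mathbb R^8$ by $\ip{g_i}{f_k}=s_k^{g_i}$ for $i=1,\dots,8$.

For $g\in A$, the numbers $m_k=n_0(s^g_k-\ip g{f_k})=n_0s_k^g-\sum_{i\ge1}n_is_k^{g_i}$ are integers of absolute value at most $9\cdot2^{12}<(B-1)/2$. The relation gives $|\sum_km_kB^{-k}|\le9\cdot2^{12}t$. Call $k$ \emph{early} if $B^{-k}>Bt$. By \eqref{eq:digits}, $\ip g{f_k}=s^g_k$ for all early $k$ and all $g\in A$.

Thus, for early $k$, the quadratic polynomial $g\mapsto\ip g{f_k}^2-1$ vanishes on at least $7/8$ of $H$. By the case $i=2$, it vanishes on all of $H$.

Finally, for any $g\in H$, the number $\ip ge$ is within $2^{15}t$ of $\sum_k\ip g{f_k}B^{-k}$. In this sum the early coefficients are $\pm1$, and the others have absolute value at most $2^{15}$. Replacing the others by $1$ changes the sum by $O(t)$ and yields a point of $K$.
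\end{proof}

The gadget $\mathsf{Cantor}(y)$ has fresh variables $e=(e_1,\dots,e_8)$ and $x_g,x'_g$ for $g\in H$. Its constraints are
\[
y=e_1+\dots+e_8,\qquad x_g=\ip ge,\qquad x'_g=Bx_g\pm N .
\]
Its symmetries are $(N,x_h,x_g)\sim(N,x_h,x'_g)$ for all orthogonal $g,h\in H$.

\begin{lemma}\label{lem:cantor}
(i) If $N>0$ is constant and $\bar y$ is uniform on $K$, then the fresh variables can be chosen bounded and satisfying the gadget exactly. Here $y$ may be correlated with any other variables.

(ii) In an $\eps$-solution, $\dist(y,NK)=O(\eps)$ with probability $1-O(\eps)$.
\end{lemma}

\begin{proof}
(i) Let $(s_k)$ be the digits of $\bar y$. Take fresh independent uniform indices $\omega_k\in\{1,\dots,8\}$, and put $\bar e_\omega=\sum_{k:\,\omega_k=\omega}s_kB^{-k}$. Then $\bar x_g$ has digits $s_k\,g(\omega_k)$. If $g$ and $h$ are orthogonal, the signs $s_kg(\omega_k)$ and $s_kh(\omega_k)$ are fair and uncorrelated, hence independent. So $\bar x_g$ and $\bar x_h$ are independent and uniform on $K$. Let $\bar x'_g$ be $\bar x_g$ with its first digit deleted. It is again uniform and independent of $\bar x_h$.

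(ii) Put $\Delta(x)=\dist(x,NK)$, and work on the good event. Since $(K\pm1)/B\subseteq K$, we have
\[
\Delta(x'_g)\ge B\Delta(x_g)-\eps\ge2\Delta(x_g)-\eps .
\]
Let $L=\max_g\Delta(x_g)$, and suppose $L\ge32c_0^2\eps$. Call $g$ \emph{large} if $\Delta(x_g)>L/(4c_0)$. If at most $1/8$ of $H$ were large, Lemma~\ref{lem:cube}, scaled by $N$, would give
\[
L\le c_0\bigl(L/(4c_0)+\eps\bigr)+\eps<L .
\]
So more than $1/8$ of $H$ is large.

The rows of the Sylvester--Hadamard matrix of order $8$ form a subgroup of $H$ under coordinatewise multiplication. Each coset consists of eight pairwise orthogonal vectors. Some coset must contain two large vectors $g,h$. Their errors are within a factor $4c_0$ of each other, and both exceed $8c_0\eps$. By Lemma~\ref{lem:sep} with $c=4c_0$, this has probability $O(\eps)$ for each orthogonal pair.

Hence $L=O(\eps)$ with probability $1-O(\eps)$. The claim follows because $y$ is within $2\eps$ of $x_{(1,\dots,1)}$.
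\end{proof}

\subsection{Enforcing Diophantine Equations}\label{sec:dioph}

The digit gadget is only known to accept \emph{uniform} points, whereas we must certify particular integers. We therefore write an integer as a difference of two uniformly distributed ones, modulo a power of $B$.

\begin{proof}[Proof of Proposition~\ref{prop:system}]
Let $Q$ have $m$ variables and degree at most $r$, where $r\ge1$. Let $Q^*(\mathbf z,q)=q^rQ(\mathbf z/q)$ be its homogenisation. The system has variables $q,z_1,\dots,z_m$ constrained to lie between $0$ and $N$, and three parts.

\begin{enumerate}
\item \emph{The equation.} Chains of $\mathsf{Prod}$ gadgets provide variables that represent $\bar q^{\,2}$, $\bar q^{\,r+2}$ and the monomials of $Q^*(\bar{\mathbf z},\bar q)$. The variable representing $\bar q^{\,2}$ is called $q_2$, and the one representing $\bar q^{\,r+2}$ is $v_0$. We require $Q^*=0$, which is a linear equation in the variables for the monomials.

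\item \emph{Powers of $B$.} We add variables $y_1,\dots,y_4$, a $\mathsf{Cantor}$ gadget for each, and the constraints $y_1-y_2=\pm2q$ and $y_3-y_4=\pm2q_2$.

\item \emph{Integers.} A \emph{prefix block} with output $\pi$ has fresh variables $x,x^-,y,u$, the gadgets $\mathsf{Cantor}(x)$, $\mathsf{Cantor}(x^-)$, $\mathsf{Cantor}(y)$ and $\mathsf{Prod}(q,y,u)$, and the constraints
\[
x=\pi+u,\qquad x^-=\pi-u .
\]
For each $i\le m$ we add $34$ fresh prefix blocks, with outputs $\pi_t,\pi'_t$ for $0\le t\le16$, and require
\begin{equation}\label{eq:int}
2z_i=\sum_{t=0}^{16}2^t(\pi'_t-\pi_t)+2bN\qquad\text{for some }b\in\{0,1\}.
\end{equation}
\end{enumerate}

\emph{From a zero to a solution.} Let $Q(n_1,\dots,n_m)=0$, and choose $j\ge1$ with all $n_i<B^j$. Put
\[
N=B^{j(r+2)},\qquad\bar q=B^{-j},\qquad\bar z_i=n_iB^{-j}.
\]
Then part 1 holds with $v_0=1$. For part 2, take $\bar y_1,\bar y_3$ uniform on $K$. Obtain $\bar y_2$ by flipping digit $j$ of $\bar y_1$, and $\bar y_4$ by flipping digit $2j$ of $\bar y_3$. All four are uniform.

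For part 3, take $Z$ uniform on $\{0,\dots,B^j-1\}$. Let $Z'=Z+n_i-bB^j$ be the residue of $Z+n_i$ modulo $B^j$, which is also uniform. Write
\[
ZB^{-j}=\sum_{k=1}^j\sum_{t=0}^{16}2^t\beta_{t,k}B^{-k},
\]
where the $\beta_{t,k}$ are independent fair bits. Put $\bar\pi_t=\sum_{k\le j}(2\beta_{t,k}-1)B^{-k}$, and define $\bar\pi'_t$ from $Z'$ in the same way. Then \eqref{eq:int} holds. In each prefix block, take a fresh uniform $\bar y\in K$. Both $\bar\pi+B^{-j}\bar y$ and $\bar\pi-B^{-j}\bar y$ are then uniform on $K$. Lemmas~\ref{lem:prod}(i) and~\ref{lem:cantor}(i) supply the remaining variables.

\medskip
\emph{From an $\eps$-solution to a zero.} By a union bound, for small $\eps$ there is a point of the good event at which the conclusions of Lemmas~\ref{lem:prod}(ii) and~\ref{lem:cantor}(ii) hold for all gadgets. Fix such a point. Divide all variables by $N$, drop the bars, and put $\eta=\eps/N$. All linear constraints, products and memberships in $K$ now hold up to $O(\eta)$. The factors are bounded, so all monomials are also correct up to $O(\eta)$.

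\emph{Step 1: the error is small compared with $q$.} The condition on $v_0$ gives $1/N\le q^{r+2}+O(\eps/N)$, so $1/N\le2q^{r+2}$. Since $q\ge-\eps/N$, this forces $q>0$. Also
\[
\eta\le2\eps q^{r+2}.
\]
Put $\eta'=\eta/q$. Then $\eta=O(\eta')$ and $\eta'\le2\eps q^{r+1}$.

\emph{Step 2: $q$ is almost a power of $B$.} Let $E=(K-K)/2$, the set of numbers with digits in $\{-1,0,1\}$. Each non-zero element of $E$ has the form $\pm B^{-k}(1+\theta)$ with $k\ge1$ and $\theta\in E$, and $|\theta|\le1/(B-1)$.

By part 2, both $q$ and $q^2$ are within $O(\eta)$ of $E$. By Step 1, this error is a small fraction of $q^2$. Hence, for some $j\ge1$ and $\theta,\theta'\in E$,
\[
q=B^{-j}(1+\theta)+O(\eta),\qquad q^2=B^{-2j}(1+\theta')+O(\eta),
\]
and $q$ is within a factor $2$ of $B^{-j}$. Squaring the first equation gives $2\theta+\theta^2=\theta'+O(\eta/q^2)$.

If $\theta\ne0$ and its first non-zero digit is at position $k$, then $|2\theta+\theta^2|$ lies between $1.9B^{-k}$ and $2.1B^{-k}$. Such a number is at distance at least $|\theta|/2$ from $E$. So in all cases $\theta=O(\eta/q^2)$, and
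\[
q=B^{-j}+O(\eta').
\]

\emph{Step 3: each output is almost an odd multiple of $B^{-j}$.} In a prefix block, let $x_k,x^-_k,y_k$ be the digits of points of $K$ nearest to $x,x^-,y$. Set $y_k=0$ for $k\le0$. The constraints give
\[
\sum_{k\ge1}(x_k-x^-_k-2y_{k-j})B^{-k}=O(\eta').
\]
By \eqref{eq:digits}, the coefficients vanish except at positions with $B^{-k}=O(\eta')$. For $k>j$, a vanishing coefficient forces $x_k=y_{k-j}$, since all three digits are signs. Therefore
\[
\pi=x-B^{-j}y+O(\eta')=\sum_{k\le j}x_kB^{-k}+O(\eta').
\]
The last sum is an odd multiple of $B^{-j}$, because $B$ is even.

\emph{Step 4: the equation holds exactly.} By \eqref{eq:int} and Step 3, $z_i=n_iB^{-j}+O(\eta')$ for integers $n_i$. These are non-negative, since $z_i\ge-\eta$ and $\eta'=O(\eps B^{-j})$. By part 1,
\[
B^{-jr}Q(\mathbf n)=Q^*(\mathbf nB^{-j},B^{-j})=O(\eta')=O(\eps B^{-j(r+1)}).
\]
So the integer $Q(\mathbf n)$ is $O(\eps)$, and it is zero for small $\eps$. All the requirements on $\eps$ involve only constants computable from $Q$.
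\end{proof}

\subsection{From Systems to Games}\label{sec:game}

To test a symmetry $I\sim J$, we would like to show the opponent one of the two tuples and ask which it was. The game cannot hide this choice, because the opponent sees the state. We therefore leave the choice to the agent's lottery and test that it is made fairly.

\begin{proposition}\label{prop:game}
From a distributional system and a rational $\eps>0$, one can compute a rational $\gamma>0$ and a deterministic turn-based CGS, with absorbing states $\mathit{win}$ and $\mathit{lose}$, such that for the objective $\F\,\mathit{win}$:
\begin{enumerate}
\item if the system has a solution, then every number below $\frac12$ is guaranteed by a finite lottery under which the play is almost surely absorbed;
\item if some lottery guarantees $\frac12-\gamma$, then the system has an $\eps$-solution.
\end{enumerate}
\end{proposition}

\begin{proof}
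Write $\Phi$ as a disjunction of conjunctions $\Phi_j$, and let the symmetries be $I_t\sim J_t$ for $1\le t\le T$. Add a fresh tuple $D_t$ of \emph{display variables} for each symmetry. A \emph{case} is a pair $(j,\mathbf c)$ with $\mathbf c\in\{0,1\}^T$. Its inequalities are those of $\Phi_j$, together with $D_t=I_t$ if $c_t=0$ and $D_t=J_t$ if $c_t=1$. Let $\Lambda\ge1$ bound the sum of the absolute coefficients of each of these inequalities.

The agent has one coin for each original or display variable. It \emph{announces a case} by descending a binary tree whose leaves are the cases and whose inner nodes are further, auxiliary coins. Any distribution over cases can be produced in this way. All states at which no coin is tossed form one observation, at which the agent has a single action.

Let $\eta\le\frac1{100}$ be a positive rational fixed below, and put $\gamma=\eta^2$. Choose $M$ so that, with probability at least $1-\gamma$, $M$-samples estimate all variables within $\eta$. We then call the estimates \emph{accurate}. The opponent starts by choosing one of the following tests.

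\begin{itemize}
\item \emph{Audit.} The agent announces a case, and every variable is sampled. The opponent then selects a race on one inequality of the case, a fair race with the coin of $v_0$, or the \emph{scale test}. In the scale test, the coin of $v_0$ is tossed three times and the agent wins on three heads.

\item \emph{Guess $(t,S)$}, where $S$ is either $D_t$ or the tuple of all original variables. The variables in $S$ are sampled, and the opponent names a bit. The agent then announces a case $(j,\mathbf c)$ and wins if the bit differs from $c_t$.
\end{itemize}

After the test, the coin of every variable is sampled once more. Only then does the play move to $\mathit{win}$ or $\mathit{lose}$.

\medskip
(1) Take a solution and multiply it by $3$, so that $v_0\ge3$. Let $j$ be the least index such that $\Phi_j$ holds. Choose $\mathbf c$ uniformly and independently, and set the display variables as this case requires. Round all variables down to multiples of a small $\theta>0$. Give the coins these values, and let the auxiliary coins announce $(j,\mathbf c)$ with certainty. As the solution is bounded, this is a finite lottery. The play is almost surely absorbed.

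The bit $c_t$ is fair and independent of the original variables. It is also independent of $D_t$, because $I_t$ and $J_t$ have the same law. Both facts survive rounding. So the agent wins each guessing test with probability $\frac12$.

In an audit, by \eqref{eq:race}, it wins each race with probability at least $1/(1+2^{\Lambda\theta})$. It wins the scale test with probability at least $(4/5)^3>\frac12$, since $v_0\ge2$. Letting $\theta$ tend to $0$ proves the claim.

\medskip
(2) Let a lottery guarantee $\frac12-\gamma$. A strategy that gives some variable's coin the probability $0$ or $1$ never reaches $\mathit{win}$. Conditioning on the other strategies preserves the guarantee, so we may assume that all variables have finite values.

Draw a strategy, with values $\mathbf v$. Given this strategy, draw a case $(j,\mathbf c)$ and the estimates $\hat{\mathbf v}$ independently. In each test, the announced case and the samples used have this joint law.

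\emph{The constraints hold.} Let the opponent audit as follows. If an inequality of the case has $\lambda(\hat{\mathbf v})\ge2\Lambda\eta$, it selects the race on $\lambda$. Otherwise it selects the scale test if $\hat v_0\le1.4$, and the fair race if not.

Suppose the estimates are accurate. In the first situation $\lambda(\mathbf v)\ge\eta$, and the agent wins with probability at most $1/(1+2^\eta)\le\frac12-\frac\eta6$. In the second $v_0\le1.5$, and it wins with probability less than $0.41$.

Let $A$ be the event that $v_0<1.3$ or that some inequality of the case has $\lambda(\mathbf v)>3\Lambda\eta$. On $A$, accurate estimates lead to one of these two situations. Hence
\[
\tfrac12-\gamma\le\tfrac12+\gamma-\tfrac\eta6\bigl(\Prob(A)-\gamma\bigr),
\]
which gives $\Prob(A)=O(\eta)$.

\emph{Rounding.} Consider a grid in $\mathbb R$ with spacing $\sqrt\eta$. By averaging, its offset can be fixed so that, with probability $1-O(\sqrt\eta)$, every variable is more than $3\Lambda\eta$ away from the grid. Let $[\cdot]$ denote rounding down to this grid, coordinate by coordinate. Outside an event of probability $O(\sqrt\eta)$, we have $[\hat{\mathbf v}]=[\mathbf v]$ and, for all $t$,
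\begin{equation}\label{eq:display}
[D_t]=[I_t]\ \text{ if }c_t=0,\qquad[D_t]=[J_t]\ \text{ if }c_t=1 .
\end{equation}

\emph{The symmetries hold.} The best prediction of $c_t$ from $[S]$ is correct with probability
\[
\tfrac12+\tfrac12\sum_z\bigl|\Prob([S]=z,\,c_t=0)-\Prob([S]=z,\,c_t=1)\bigr| .
\]
In the test Guess $(t,S)$, the opponent can apply this prediction to its rounded estimates, losing only $O(\sqrt\eta)$. So the sum is $O(\sqrt\eta)$ for both choices of $S$. Write $\approx$ for equality up to $O(\sqrt\eta)$. For every set $Y$ of grid tuples,
\begin{align*}
\Prob([I_t]\in Y)&\approx2\Prob([I_t]\in Y,\,c_t=0)\approx2\Prob([D_t]\in Y,\,c_t=0)\\
&\approx2\Prob([D_t]\in Y,\,c_t=1)\approx2\Prob([J_t]\in Y,\,c_t=1)\approx\Prob([J_t]\in Y).
\end{align*}
The first and last steps use the test on the original variables, the middle step uses the test on $D_t$, and the other two use \eqref{eq:display}.

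Outside $A$, the rounded original variables satisfy $\Phi$ up to $O(\sqrt\eta)$, and $[v_0]\ge1$. They therefore form an $O(\sqrt\eta)$-solution. The constant depends only on the system, so we can compute $\eta$ for which this is an $\eps$-solution.
\end{proof}

It remains to amplify the gap.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Propositions~\ref{prop:system} and~\ref{prop:game}. Choose $R$ with $\exp(-R\gamma^2/8)\le\xi$. Play $R$ copies of the game one after another, each with its own coins. The state counts the rounds won, and the agent does not observe this count. After the last round, the play enters an absorbing state. It is labelled $\goal$ if at least $(\frac12-\frac\gamma2)R$ rounds were won.

Suppose $Q$ has a zero. For each round, draw independently from a finite lottery that guarantees $\frac12-\frac\gamma4$. All rounds end almost surely. Earlier rounds reveal nothing about the coins of the current one, so each round is won with conditional probability at least $\frac12-\frac\gamma4$. By the Azuma--Hoeffding inequality, the product lottery guarantees $1-\xi$.

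Suppose $Q$ has no zero, and fix any lottery. We define the opponent's strategy round by round. After a history of positive probability that ends at the start of a round, the conditional law of that round's coins is a lottery for a single game. By Proposition~\ref{prop:game}(2), some reply holds it below $\frac12-\gamma$, and the opponent plays this reply. Count rounds that are never completed as lost. The same inequality bounds the probability of $\goal$ by $\xi$. Hence $\val\le\xi$, and Proposition~\ref{prop:minimax} provides one strategy $\tau$ that works against every $\sigma$.
\end{proof}

The theorem also holds for a \emph{blind} agent, which has a single observation. Let its actions be the functions from the old observations to legal actions, and let each state read only the relevant entry. The marginals of a distribution over such functions form a memoryless strategy of the original game, and every such strategy arises in this way.

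\section{Decidable Cases}

Theorem~\ref{thm:main} cannot be extended to $\xi=0$, because secrecy does not affect the extreme values.

\begin{theorem}\label{thm:extreme}
For every coalition and until objective, $\val=1$ iff $\pub=1$, and $\val=0$ iff $\pub=0$. Both conditions are decidable.
\end{theorem}

\begin{proof}
Clearly $\pub\le\val$. Against a known $\sigma$, the opponent faces a finite MDP, so it has an optimal strategy that is deterministic and depends only on the current state. Let $k$ be the number of such positional strategies.

Suppose a lottery guarantees $1-\eps$. The sum of the failure probabilities of $\sigma$ against the $k$ positional strategies has mean at most $k\eps$. So some $\sigma$ guarantees $1-k\eps$ on its own, and $\val=1$ implies $\pub=1$.

If $\pub=0$, some $\tau$ gives probability $0$ against the strategy that plays all legal actions uniformly. Every history that is possible under another $\sigma$ and $\tau$ is possible under the uniform strategy and $\tau$. So $\val=0$.

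For positional $\tau$, the success probabilities are the least non-negative solution of a linear system whose coefficients are polynomials in $\sigma$. Hence $\pub$ is first-order definable over the reals, and both conditions are decidable.
\end{proof}

The reduction also needs arbitrarily small probabilities. The following proof uses the distinction between known and unknown transitions from reinforcement learning \citep{KS02}. For $\rho=1$ there are finitely many strategies, and the result already follows from \citet{CDRS25}.

\begin{theorem}\label{thm:rho}
Given a CGS, a state, a coalition, an until objective and rationals $\rho,\eps\in(0,1]$, one can compute $\val^\rho$ within $\eps$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:minimax}, it suffices to compute $n$ with $\val^\rho\le\val^\rho_n+\eps$. Call a state \emph{final} if it satisfies $\varphi_2\lor\neg\varphi_1$. Each $\sigma\in\Str_C^\rho$ induces an MDP for the opponent. It has $m$ states and $k$ state--action pairs, and its non-zero probabilities are at least a computable $\beta>0$ that does not depend on $\sigma$.

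Choose $M\ge1$ with $km(1-\beta)^M\le\eps/2$. A pair is \emph{known} once it has been used $M$ times. Its \emph{observed support} is the set of successors seen in those $M$ uses. A \emph{mistake} occurs if an observed support differs from the true support. This has probability at most $\eps/2$. A \emph{trap} is a set of non-final states, each of which has a known action whose observed support lies in the set.

Let the opponent follow a strategy that attains $\val_n^\rho$ until the current state lies in a trap. From then on, it uses the actions of this trap forever.

Suppose that no mistake has occurred and that the current state is neither final nor in a trap. The largest trap is obtained from the non-final states by repeatedly deleting a state all of whose known actions can leave the remaining set. The current state is deleted at some point. By induction on the order of deletion, whatever the opponent does, with probability at least $\beta^m$ the next $m$ steps reach a final state or use an unknown pair.

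Unknown pairs are used at most $kM$ times. So the expected time until a mistake, a final state or a trap is at most $m(kM+1)\beta^{-m}$. For $n\ge2m(kM+1)\beta^{-m}/\eps$, one of these occurs within $n$ steps with probability at least $1-\eps/2$.

Without a mistake, a trap is never left. Hence the objective has probability at most $\val_n^\rho+\eps$ against every $\sigma\in\Str_C^\rho$.
\end{proof}

\begin{corollary}
There is no computable function $f:\mathbb N\to\mathbb N_{>0}$ such that $\val\ge0.99$ implies $\val^{1/f(|\mathcal G|)}\ge0.02$ for all CGSs $\mathcal G$, where $|\mathcal G|$ is the size of the input.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:rho} would separate the two cases of Theorem~\ref{thm:main} for $\xi=0.01$.
\end{proof}

\section{Discussion}

Restricting a coalition to memoryless strategies is a standard way to recover decidability under imperfect information. For probabilistic strategies, we have shown that this depends on the assumption that the opponent knows the strategy. Without it, the reachability value admits no non-trivial additive approximation, although the opponent sees every state and the agent remembers nothing. Each kind of randomness is harmless on its own: the value is computable both for public probabilistic tables and for secret deterministic ones. Theorem~\ref{thm:rho} allows the two to be combined, at the price of a lower bound on the non-zero probabilities.

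Two questions remain open. First, our results concern a coalition that tries to reach a goal. We have not determined whether the secret value can be approximated when the coalition tries to \emph{avoid} a set of states, as in $\coop{C}^{\le d}\F\varphi$. The reduction does not carry over, because it uses the fact that an endless wait is a loss for the coalition. Second, our games use many coins. It would be useful to know how few unknown parameters already make approximation impossible.

\end{document}
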